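# A Superlinearly Convergent Active Set Method for the Unregularized Signorini Problem with Finite or $C^1$ Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** Ito and Kunisch proved that a semi-smooth Newton method converges locally superlinearly for each regularization of the scalar Signorini problem in a rectangle. We obtain superlinear convergence in function space for the unregularized problem by replacing the pointwise active set test with a test based on explicit Poisson means. Each step solves one linear boundary value problem. For a continuous obstacle the iteration converges globally and monotonically, and it is feasible from the first step on. If the contact set has finitely many components, the convergence is Q-superlinear in the maximum norm, without strict complementarity. It is Q-quadratic if, in addition, there are no isolated contact points and the gap grows at least like the power $3/2$ of the distance to the contact set. In half-spaces of higher dimension we prove superlinear convergence when the non-contact set is of class $C^1$. An example shows that the method needs some hypothesis on the contact set.

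**Keywords** Signorini problem, active set strategy, superlinear convergence, half-Laplacian, Poisson kernel.

## 1 Introduction

This paper concerns the iterative solution of

$$
(Sig)\qquad
\begin{cases}
\min\ \frac12\int_\Omega|\nabla u|^2-\int_{\Gamma_N}qu-\int_\Omega fu\\
\text{over } u\in H^1(\Omega),\quad u=0\text{ on }\Gamma_D,\quad u\le\psi\text{ on }\Gamma .
\end{cases}
$$

For a rectangle $\Omega$, Ito and Kunisch [IK] replace the complementarity condition by $\lambda=\max(0,\bar\lambda+c(u-\psi))$. For each fixed $c<\infty$ they show that the semi-smooth Newton method, which is a primal-dual active set strategy [HIK], converges globally and locally superlinearly [IK, Theorems 3.2 and 3.3]. Problem (Sig) itself is reached only as $c\to\infty$. The function space results for contact problems in [KS, ADPS] also rely on regularization. The Newton differentiability proved in [CW] concerns the solution map of the variational inequality, not an iteration that evaluates this map.

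The closest work on the unregularized iteration is that of Papadopoulos and Hintermüller [PH]. For a two-dimensional thin obstacle problem they show that the primal-dual active set strategy is well defined in function space, with guaranteed sublinear convergence. For Signorini-type problems they observe that superlinear convergence is lost under mesh refinement and that the iteration count grows.

We show that superlinear convergence can be restored for $c=\infty$. The linear step is kept, and only the rule that selects the active set is changed. For the problem of [IK] with continuous $\psi$ we prove the following.

* The iteration converges monotonically, uniformly and in $H^1(\Omega)$, from any relatively closed initial active set. The iterates $u_k$, $k\ge1$, are feasible.
* If the contact set has finitely many components, then $\|u_{k+1}-u^*\|_\infty=o(\|u_k-u^*\|_\infty)$.
* If, moreover, there are no isolated contact points in $\Gamma$ and $\psi-u^*$ grows at least like the power $3/2$ of the distance to the contact set, then $\|u_{k+1}-u^*\|_\infty\le C\|u_k-u^*\|_\infty^2$ for large $k$.

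In half-spaces of higher dimension we obtain superlinear convergence if the non-contact set is of class $C^1$. If it is of class $C^{1,1}$ and the same growth condition holds, the order is $3/2$ up to a logarithm.

These hypotheses are familiar from regularity theory. Finitely many components occur for the homogeneous equation with zero obstacle in polygons [AN]. The exponent $3/2$ is that of regular free boundary points [ACS], which are generic for smooth obstacles in low dimensions [CC]. We do not use these results in the proofs.

The new rule is a look-ahead version of policy iteration. For look-ahead in discrete-time optimal stopping, see [CIL]. Poisson modification on balls goes back to Poincaré and Perron, and is used for optimal stopping in [M]. Local relaxation before the choice of the active set is used in multigrid methods [GK]. Our contribution is the observation that balls touching the free boundary from the non-contact side give superlinear rates in function space. The rule is nonlocal and more expensive than a pointwise test. We count linear solves and do not analyze the arithmetic cost of the test.

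The method and its global convergence are presented in Section 2, and the rates are proved in Section 3. Section 4 treats monotone discretizations and gives an example with infinitely many contact intervals in which the convergence is only linear.

## 2 Problem formulation and monotone, feasible iteration

As in [IK], let $\Omega$ be a rectangle with bottom side $\Gamma$, top side $\Gamma_N$ and lateral sides $\Gamma_D$. Let $f\in L^2(\Omega)$, $q\in L^2(\Gamma_N)$ and $\psi\in H^{1/2}_{0,0}(\Gamma)$. We assume in addition that $\psi\in C(\overline\Gamma)$.

Let $u^0$ be the minimizer in (Sig) without the inequality constraint. By reflection, $u^0$ is continuous up to $\overline\Gamma$. In terms of $y=u^0-u$, problem (Sig) asks to minimize $\int_\Omega|\nabla y|^2$ subject to $y=0$ on $\Gamma_D$ and $y\ge\varphi:=u^0-\psi$ on $\Gamma$. Only harmonic functions $y$ need to be considered.

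Map $\Omega$ conformally onto the upper half-plane, sending an interior point of a lateral side to $\infty$. The map is a Möbius transform of Jacobi's function $\operatorname{sn}$. It preserves Dirichlet integrals and is Lipschitz on $\overline\Gamma$. It carries $\Gamma$ and $\Gamma_N$ to bounded intervals with disjoint closures, for which we keep the same names. Passing to traces, we arrive at the case $m=1$ of the following problem.

Let $\Gamma,\Gamma_N\subset\mathbb R^m$ be bounded open sets of class $C^{1,1}$ with disjoint closures, where $\Gamma_N$ may be empty, and put $\Sigma=\Gamma\cup\Gamma_N$. For $m=1$, a set of class $C^1$ or $C^{1,1}$ is a finite union of open intervals with disjoint closures. Let $\Lambda=(-\Delta)^{1/2}$ and

$$
a(v,\eta)=\langle\Lambda v,\eta\rangle=C_m\iint\frac{(v(x)-v(\xi))(\eta(x)-\eta(\xi))}{|x-\xi|^{m+1}}\,dx\,d\xi .
$$

Then $a(v,v)$ is the Dirichlet integral of the harmonic extension of $v$ to $\mathbb R^{m+1}_+$. For open $O\subset\Sigma$, let $X(O)$ be the closure of $C_c^\infty(O)$ in $H^{1/2}(\mathbb R^m)$. The form $a$ is coercive on $X(\Sigma)$. Given $\varphi\in X(\Gamma)\cap C(\mathbb R^m)$, consider

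$$
\min\ \tfrac12a(y,y)\quad\text{over } y\in X(\Sigma),\quad y\ge\varphi\text{ on }\Gamma. \tag{2.1}
$$

This is the Signorini problem in a half-space, with Dirichlet boundary $\mathbb R^m\setminus\Sigma$. Its solution is denoted by $y^*$.

We recall some potential theory; see [FOT, Chapter 2] and [L]. Functions in $H^{1/2}$ are taken quasi-continuous, and "q.e." means outside a set of $H^{1/2}$-capacity zero. An inequality that holds a.e. on an open set holds q.e. there. The space $X(O)$ consists of the functions that vanish q.e. outside $O$.

From now on, $v$ is called *subharmonic* in $O$ if $a(v,\eta)\le0$ for all $0\le\eta\in X(O)$. The terms *superharmonic* and *harmonic* are used accordingly. These are local properties. Testing with $(v-t)^+$ gives the maximum principle:

$$
\text{if } v\in X(\Sigma)\text{ is subharmonic in }O,\ t\ge0,\text{ and } v\le t\text{ q.e. outside }O,\text{ then } v\le t. \tag{2.2}
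$$

For a ball $B=B(z,\rho)$, the Poisson kernel of M. Riesz is

$$
P_B(x,\xi)=c_m\left(\frac{\rho^2-|x-z|^2}{|\xi-z|^2-\rho^2}\right)^{1/2}\frac1{|x-\xi|^m},\qquad x\in B,\ \xi\notin\overline B. \tag{2.3}
$$

The constant $c_m$ makes it a probability density in $\xi$, and $c_1=1/\pi$. We write

$$
P_Bv(x)=\int_{\mathbb R^m\setminus B}P_B(x,\xi)v(\xi)\,d\xi,\qquad P_B(x,E)=P_B\chi_E(x).
$$

For bounded $v$, the function $P_Bv$ is continuous in $B$. If $B\subset\Sigma$ and $v\in X(\Sigma)$ is bounded, then the unique element $H_Bv$ of $v+X(B)$ that is harmonic in $B$ equals $P_Bv$ in $B$; see [L, B]. In particular, bounded harmonic functions have continuous representatives, which we always use. By (2.2), $P_Bv\le v$ q.e. in $B$ if $v$ is superharmonic there.

**Lemma 2.1.** *The solution $y^*$ is continuous on $\mathbb R^m$ and superharmonic in $\Sigma$. Put*

$$
w=(y^*-\varphi)|_\Gamma,\qquad U=\{x\in\Gamma:w(x)>0\},\qquad W=U\cup\Gamma_N.
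$$

*Then $y^*$ is harmonic in $W$, and $y^*-\varphi\in X(W)$.*

*Proof.* Once continuity is known, the other assertions follow from the variational inequality.

First let $\varphi\in C_c^\infty(\Gamma)$ and $g=\chi_\Gamma(\Lambda\varphi)^+$. Following [IK, Section 2], let $y_c\in X(\Sigma)$ solve
$$\Lambda y_c=\lambda_c:=\chi_\Gamma(g+c(\varphi-y_c))^+\quad\text{in }\Sigma.$$
Then $y_c\ge0$, so $(\varphi-y_c)^+\in X(\Gamma)$. Testing with this function gives $y_c\ge\varphi$. Hence $0\le\lambda_c\le g$, and
$$a(y_c-y^*,y_c-y^*)\le\int\lambda_c(y_c-\varphi)\le c^{-1}\|g\|_{L^2}^2.$$
Thus $\Lambda y^*\in L^\infty(\Sigma)$. By [RS, Proposition 1.1], a function $v\in X(\Sigma)$ with $\Lambda v\in L^\infty(\Sigma)$ belongs to $C^{1/2}(\mathbb R^m)$.

In general, approximate $\varphi$ uniformly by $\varphi_j\in C_c^\infty(\Gamma)$, with solutions $y_j^*$, and put $t_j=\|\varphi-\varphi_j\|_\infty$. Testing the two variational inequalities with $(\pm(y^*-y_j^*)-t_j)^+$ gives $\|y^*-y_j^*\|_\infty\le t_j$. $\square$

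For bounded $y$ and $x\in\Gamma$, define

$$
My(x)=\sup\{P_By(x):\ B\text{ a ball},\ x\in B\subset\Gamma\}.
$$

The balls need not be centered at $x$.

**Active set algorithm with Poisson test**

(i) Choose an open set $\mathcal I_0\subset\Gamma$ and set $k=0$.

(ii) Put $\mathcal A_k=\Gamma\setminus\mathcal I_k$ and $O_k=\mathcal I_k\cup\Gamma_N$. Compute the function $y_k\in\varphi+X(O_k)$ that is harmonic in $O_k$.

(iii) Put $\mathcal I_{k+1}=\{x\in\Gamma:My_k(x)>\varphi(x)\}$.

(iv) Stop if $\mathcal I_{k+1}=\mathcal I_k$. Otherwise increase $k$ by one and return to (ii).

By (2.2), $y_k$ is bounded. The set $\mathcal I_{k+1}$ is a union of open sets, so the algorithm is well defined. If it stops, we continue the sequence as a constant one.

In the rectangle, $u_k=u^0-y_k$ is the variational solution of

$$
\begin{cases}
-\Delta u_k=f\text{ in }\Omega,\quad u_k=0\text{ on }\Gamma_D,\quad \frac{\partial u_k}{\partial n}=q\text{ on }\Gamma_N,\\
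u_k=\psi\text{ on }\mathcal A_k,\quad \frac{\partial u_k}{\partial n}=0\text{ on }\mathcal I_k .
\end{cases}
$$

This is the Newton step of [IK] with $c=\infty$, and the multiplier is $\lambda_k=\Lambda y_k$. The choice $\mathcal I_0=\emptyset$ gives their initial function $\bar u$. We write $\bar y$ for the corresponding $y_0$.

Since $y_k-H_By_k$ is the Green potential of $\lambda_k$ in $B$, step (iii) releases an active point when some weighted mean of $\lambda_k$ is negative. The usual rule inspects only the sign of $\lambda_k$ at that point.

**Proposition 2.1.** *For every $k\ge0$,*

$$
y_k\le y_{k+1}\le y^*,\qquad y_{k+1}\ge\varphi\text{ on }\Gamma,\qquad \mathcal I_{k+1}\subset\mathcal I_{k+2}\subset U.
$$

*Proof.* The function $y_k-y^*$ is subharmonic in $O_k$ and nonpositive q.e. outside, so $y_k\le y^*$. Hence $My_k\le My^*\le y^*$, which gives $\mathcal I_{k+1}\subset U$.

Let $z$ minimize $a(z,z)$ over all $z\in\varphi+X(O_{k+1})$ with $z\ge\varphi$ on $\Gamma$. It is superharmonic in $O_{k+1}$ and harmonic in $\Gamma_N$. Since $y_k=P_By_k$ on balls $B\subset\mathcal I_k$, we have

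$$
O':=\{x\in\mathcal I_k:y_k(x)>\varphi(x)\}\subset\mathcal I_{k+1}. \tag{2.4}
$$

Thus $y_k-z$ is subharmonic in the open set $O'\cup\Gamma_N$. Outside this set, $y_k\le\varphi\le z$ q.e. Therefore $y_k\le z$.

Next let $B\subset\Gamma$ be a ball, and put $O''=\{x\in B:P_By_k(x)>\varphi(x)\}\subset\mathcal I_{k+1}$. The function $H_By_k-z$ is subharmonic in $O''$. It is nonpositive q.e. on $B\setminus O''$ because $z\ge\varphi$, and outside $B$ because $z\ge y_k$. Hence $H_By_k\le z$.

It follows that every point of $\mathcal I_{k+1}$ has a neighborhood on which $z-\varphi$ is bounded below by a positive constant. So $z$ is harmonic in $O_{k+1}$, that is, $z=y_{k+1}$. Finally, $y_{k+1}>\varphi$ in $\mathcal I_{k+1}$, and (2.4) at the next index gives $\mathcal I_{k+1}\subset\mathcal I_{k+2}$. $\square$

Put $e_k=y^*-y_k\ge0$ and $\varepsilon_k=\|e_k\|_\infty$. In the rectangle, $\varepsilon_k=\|u_k-u^*\|_{L^\infty(\Omega)}$. Call a ball $B\subset\Gamma$ *free* if $y^*$ is harmonic in $B$, and define

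$$
\theta(x)=\inf\{P_B(x,W):\ B\text{ free},\ x\in B\},\qquad x\in U.
$$

**Proposition 2.2.** *Let $k\ge1$.*

(a) *$e_k\in X(W)$, and $e_k$ is harmonic in $O_k$ and in $\{w>\varepsilon_k\}\cup\Gamma_N$.*

(b) *$\varepsilon_k\le\sup\{w(x):x\in\mathcal A_k\cap U\}$, where $\sup\emptyset=0$.*

(c) *If $x\in\mathcal A_{k+1}\cap U$, then $w(x)\le P_Be_k(x)$ for every free ball $B$ containing $x$. In particular, $w(x)\le\theta(x)\varepsilon_k$.*

*Proof.* Since $O_k\subset W$, Lemma 2.1 shows that $e_k$ belongs to $X(W)$ and is harmonic in $O_k$. Moreover, $e_k=w$ q.e. on $\mathcal A_k$, so (2.2) gives (b). The same equality shows that $\mathcal A_k\cap\{w>\varepsilon_k\}$ has capacity zero. Hence $X(\{w>\varepsilon_k\}\cup\Gamma_N)\subset X(O_k)$, which completes (a).

For (c), subtract $P_By_k(x)\le\varphi(x)$ from $P_By^*(x)=y^*(x)$, and use $0\le e_k\le\varepsilon_k\chi_W$ a.e. $\square$

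**Theorem 2.1.** *For every open $\mathcal I_0\subset\Gamma$, we have $\varepsilon_k\to0$, $\bigcup_{k\ge1}\mathcal I_k=U$, and $y_k\to y^*$ in $X(\Sigma)$. Moreover,*

$$
a(e_k,e_k)=-a(\bar y,e_k),\qquad k\ge1. \tag{2.5}
$$

*Proof.* Let $\delta>0$. Since $w$ tends to zero at $\partial\Gamma$, the set $K=\{w\ge\delta\}$ is a compact subset of $U$. Choose $r>0$ with $B(x,r)\subset U$ for all $x\in K$. On $K$ we then have
$$\theta\le\theta_\delta:=P_{B(0,r)}\big(0,B(0,\operatorname{diam}\Sigma)\big)<1.$$
Proposition 2.2 gives $\varepsilon_{k+1}\le\max(\delta,\theta_\delta\varepsilon_k)$. As $\delta$ is arbitrary, $\varepsilon_k\to0$. By part (c) of that proposition, $\{w>\varepsilon_k\}\subset\mathcal I_{k+1}$, so the sets $\mathcal I_k$, $k\ge1$, increase to $U$.

The functions $y_k-\varphi$ and $y^*-\varphi$ are the $a$-orthogonal projections of $-\varphi$ onto $X(O_k)$ and $X(W)$. For $k\ge1$ the spaces $X(O_k)$ increase, and their union contains $C_c^\infty(W)$. This proves convergence in $X(\Sigma)$.

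Finally, $a(y^*,e_k)=0$ because $e_k\in X(W)$, and $a(y_k-\bar y,e_k)=0$ because $y_k-\bar y\in X(O_k)$. These two identities give (2.5). $\square$

## 3 Superlinear convergence for the unregularized problem

In this section we assume that $\varepsilon_k>0$ for all $k$; otherwise the solution is found in finitely many steps. The constants $C$ are independent of $k$.

By Proposition 2.2, the contraction factor is governed by $\theta$ near the free boundary. We show that $\theta$ is small there. The reason is that a ball tangent to the free boundary puts almost all of its Poisson mass on the contact set, where the error vanishes.

For a bounded open set $D$ and $x\in D$, put

$$
d(x)=\operatorname{dist}(x,\partial D),\qquad \theta_D(x)=\inf\{P_B(x,D):x\in B\subset D\}.
$$

**Lemma 3.1.**

(a) *Suppose that $|B(p,r)\setminus D|\ge\alpha r^m$ for some $\alpha>0$, all $p\in\partial D$ and all $r\le\operatorname{diam}D$. Then*
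$$P_{B(x,d(x)/2)}(x,D)\le\theta_0:=1-2^{-m-2}c_m\alpha\quad\text{for all }x\in D.$$
*This applies in particular to sets of class $C^1$.*

(b) *If $D$ is of class $C^{1,1}$, then $\theta_D(x)\le Cd(x)^{1/2}|\log d(x)|$ for small $d(x)$.*

(c) *If $D$ is of class $C^1$, then $\theta_D(x)\to0$ as $d(x)\to0$.*

*Proof.* (a) Let $p\in\partial D$ be nearest to $x$, and let $d=d(x)$. On $B(p,d)\setminus D$ we have $d\le|\xi-x|\le2d$. There the kernel (2.3) is at least $\frac14c_m(2d)^{-m}$.

(b) Let $\nu=(0,\dots,0,1)$ and $B^\pm=B(\pm\rho\nu,\rho)$. We claim that

$$
P_{B^+}(s\nu,\mathbb R^m\setminus B^-)\le C(s/\rho)^{1/2}\log(\rho/s),\qquad 0<s\le\rho/2. \tag{3.1}
$$

By scaling, take $\rho=1$. Write $\xi=r\sigma$ with $|\sigma|=1$. Outside $B^+\cup B^-$ we have $|\sigma_m|\le r/2$, and therefore

$$
|\xi-s\nu|^2\ge(1-s)r^2+s^2\ge\tfrac14(r+s)^2 .
$$

Also $|\xi-\nu|^2-1=r(r-2\sigma_m)$. The kernel is thus at most
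$$Cs^{1/2}r^{-1/2}(r-2\sigma_m)^{-1/2}(r+s)^{-m}.$$
The region $r\ge1$ contributes at most $Cs^{1/2}$. The region $0<r<1$ is empty if $m=1$. If $m\ge2$, then
$$\int_{|\sigma_m|\le r/2}(r-2\sigma_m)^{-1/2}d\sigma\le Cr^{1/2},$$
so this region contributes at most $Cs^{1/2}\int_0^1(r+s)^{-1}dr$. This proves (3.1).

A set of class $C^{1,1}$ has interior and exterior tangent balls of a fixed radius. Applying (3.1) at the boundary point nearest to $x$ gives (b).

(c) Let $d(x_j)\to0$. After a rigid motion and a dilation, $x_j$ becomes $\nu$, a nearest boundary point becomes $0$, and $D$ becomes a set $D_j$. By the $C^1$ property, each compact subset of $\{\xi_m>0\}$ lies in $D_j$ for large $j$, and each compact subset of $\{\xi_m<0\}$ is disjoint from $D_j$ for large $j$.

For $\rho\ge2$ and $0<t<1$, put $B_t^\pm=B(\pm(\rho+t)\nu,\rho)$. Then
$$\limsup_j\theta_D(x_j)\le1-P_{B_t^+}(\nu,B_t^-).$$
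Let $t\to0$. By Fatou's lemma and (3.1), the left side is at most $C\rho^{-1/2}\log\rho$. Now let $\rho\to\infty$. $\square$

Our hypothesis on the contact set is the following.

**(R)** *There is an open set $D$ of class $C^1$ such that $W\subset D\subset\Sigma$ and $D\setminus W$ has capacity zero.*

It requires no growth of $w$ and no positivity of the multiplier. For $m=1$ it holds whenever $\Gamma\setminus U$ has finitely many components: points have capacity zero, so one can take for $D$ the interior of $\overline W$.

Under (R) we have $X(D)=X(W)$. Hence $y^*$ is harmonic in $D$, every ball in $D$ that meets $\Gamma$ is free, and $\theta\le\theta_D$ on $U$.

**Lemma 3.2.** *If (R) holds, then $\|e_k\|_{L^1}=o(\varepsilon_k)$.*

*Proof.* The functions $v_k=e_k/\varepsilon_k$ satisfy $0\le v_k\le\chi_D$ a.e. It suffices to show that the weak-$*$ limit $v\in L^\infty$ of any convergent subsequence is zero.

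Let $B$ be a ball with $\overline B\subset D$. The compact set $F=\overline B\setminus W$ has capacity zero. For an open set $V$ with $F\subset V\Subset\Sigma$, let $\zeta$ minimize $a(\zeta,\zeta)$ over all $\zeta\in X(\Sigma)$ with $\zeta\ge1$ on $V$. Then $\zeta$ is nonnegative and superharmonic in $\Sigma$. By the choice of $V$, its norm can be made arbitrarily small.

Let $F'\subset V$ be a compact neighborhood of $F$. The closure of $B\setminus F'$ is a compact subset of $W$. By Proposition 2.2(a) and Theorem 2.1, $v_k$ is harmonic in $B\setminus F'$ for large $k$. Then $v_k-H_Bv_k-\zeta$ is subharmonic in $B\setminus F'$, and it is nonpositive q.e. outside $B$ and on $F'$. Consequently
$$v_k\le P_Bv_k+\zeta\quad\text{a.e. in }B.$$
Since $P_B(x,\cdot)\in L^1$, we have $P_Bv_k\to P_Bv$ pointwise and boundedly along the subsequence. Passing to the limit, and then letting $\zeta\to0$, gives $v\le P_Bv$ a.e. in $B$.

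Suppose that $\|v\|_\infty>0$. For $x\in D$ take $B=B(x,d(x)/2)$. Lemma 3.1(a) gives $P_Bv(x)\le\theta_0\|v\|_\infty$. By continuity of $P_Bv$, we obtain $v\le\frac12(1+\theta_0)\|v\|_\infty$ a.e. near $x$. Countably many such neighborhoods cover $D$, and $v=0$ a.e. outside $D$. This is a contradiction. $\square$

**Theorem 3.1.** *Assume (R), and let $\mathcal I_0\subset\Gamma$ be any open set. Then $\varepsilon_{k+1}\le\theta_0\varepsilon_k$ for all $k\ge1$, where $\theta_0<1$ depends only on $D$, and*

$$
\lim_{k\to\infty}\frac{\varepsilon_{k+1}}{\varepsilon_k}=0 .
$$

*Proof.* The first assertion follows from Proposition 2.2 and Lemma 3.1(a).

Let $\eta>0$. By Lemma 3.1(c) there is $\delta>0$ such that $\theta_D(x)\le\eta$ whenever $d(x)<\delta$. Let $x\in\mathcal A_{k+1}\cap U$. If $d(x)<\delta$, Proposition 2.2(c) gives $w(x)\le\eta\varepsilon_k$.

If $d(x)\ge\delta$, the ball $B=B(x,\delta)$ is free. The kernel $P_B(x,\cdot)$ has a finite $L^{3/2}$ norm $C_\delta$, independent of $x$. Hence

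$$
w(x)\le P_Be_k(x)\le C_\delta\|e_k\|_{L^3}\le C_\delta\,\varepsilon_k^{2/3}\|e_k\|_{L^1}^{1/3}.
$$

By Lemma 3.2 the right side is $o(\varepsilon_k)$. Proposition 2.2(b) now gives $\limsup\varepsilon_{k+1}/\varepsilon_k\le\eta$. $\square$

A lower bound for the gap yields an order of convergence.

**Theorem 3.2.** *Assume that $W$ is of class $C^{1,1}$ and that, for some $\gamma>0$ and $\kappa\ge1$,*

$$
w(x)\ge\gamma\operatorname{dist}(x,\partial U)^\kappa\quad\text{for all }x\in U. \tag{3.2}
$$

*Then for every open $\mathcal I_0\subset\Gamma$ and all large $k$,*

$$
\varepsilon_{k+1}\le C\varepsilon_k^{\frac{2\kappa+1}{2\kappa-1}}\quad\text{if }m=1,\qquad
\varepsilon_{k+1}\le C\big(\varepsilon_k|\log\varepsilon_k|\big)^{\frac{2\kappa}{2\kappa-1}}\quad\text{if }m\ge2 .
$$

*For $\kappa=3/2$ the exponents are $2$ and $3/2$.*

*Proof.* We take $D=W$, so that $d=\operatorname{dist}(\cdot,\partial U)$ on $U$. By Proposition 2.2(b), it suffices to bound $w(x)$ for $x\in\mathcal A_{k+1}\cap U$. For such $x$ we have $\gamma d(x)^\kappa\le w(x)\le\varepsilon_k$.

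Let $m\ge2$. The function $s^{1/2}|\log s|$ increases for small $s$. Hence Proposition 2.2(c) and Lemma 3.1(b) give
$$w(x)^{1-\frac1{2\kappa}}\le C\varepsilon_k|\log w(x)|.$$
Either $w(x)\le\varepsilon_k^{2\kappa/(2\kappa-1)}$, or $|\log w(x)|\le C|\log\varepsilon_k|$. In both cases the assertion follows.

Let $m=1$. For an interval $J$, write $d_J=\operatorname{dist}(\cdot,\partial J)$. From (2.3),

$$
P_J(x,\xi)\le\frac1{\pi|x-\xi|}\Big(\frac{d_J(x)}{d_J(\xi)}\Big)^{1/2}\le\frac1\pi\,d_J(x)^{-1/2}d_J(\xi)^{-1/2}. \tag{3.3}
$$

The component $J$ of $U$ that contains $x$ is a free ball, and the other components of $W$ have positive distance from it. Therefore $w(x)\le P_Je_k(x)\le Cd(x)^{1/2}\|e_k\|_{L^1}$. With (3.2) this gives

$$
w(x)^{1-\frac1{2\kappa}}\le C\|e_k\|_{L^1}. \tag{3.4}
$$

It remains to estimate $\|e_k\|_{L^1}$. Put
$$t=(\varepsilon_k/\gamma)^{1/\kappa},\qquad W_t=\{x\in W:d(x)>t\},\qquad S=W\setminus W_t.$$
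For each component $J$ of $W$, let $J_t=J\cap W_t$. For large $k$ this is a nonempty interval. By (3.2) and Proposition 2.2(a), $e_k$ is harmonic in $J_t$. Thus $e_k=e'+e''$ on $W_t$, where

$$
e'=P_{J_t}(e_k\chi_S),\qquad e''=P_{J_t}(e_k\chi_{W_t\setminus J})\qquad\text{on }J_t .
$$

The set $S$ consists of a fixed number of intervals of length $t$. Hence the second bound in (3.3) gives
$$\|e'\|_{L^1(W_t)}\le C\varepsilon_kt^{1/2}.$$

Fix a bounded interval $E$ at positive distance from $W$. By (2.3), the values $P_{J_t}(x,\xi)$ for $\xi\in(W\setminus J)\cup E$ are bounded and mutually comparable, uniformly in $x\in J_t$ and $t$. Hence
$$P_{J_t}(x,W\setminus J)\le CP_{J_t}(x,E)\le C\big(1-P_{J_t}(x,W\setminus J)\big).$$
So $P_{J_t}(x,W\setminus J)\le\theta_1$ for a constant $\theta_1<1$. Inserting $e_k=e'+e''$ in the definition of $e''$, we obtain
$$\|e''\|_{L^\infty(W_t)}\le C\|e'\|_{L^1(W_t)}+\theta_1\|e''\|_{L^\infty(W_t)}.$$
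It follows that
$$\|e_k\|_{L^1}\le\varepsilon_k|S|+C\varepsilon_kt^{1/2}\le C\varepsilon_k^{1+\frac1{2\kappa}}.$$
Together with (3.4), this proves the assertion. $\square$

We now return to the problem of [IK].

**Corollary 3.1.** *Consider (Sig) in the rectangle, with $\psi$ continuous on $\overline\Gamma$. Let $\mathcal A^*=\{x\in\overline\Gamma:u^*(x)=\psi(x)\}$.*

(a) *The iterates $u_k$ decrease to $u^*$, converge uniformly and in $H^1(\Omega)$, and are feasible for $k\ge1$.*

(b) *If $\mathcal A^*$ has finitely many components, the convergence is Q-superlinear in $L^\infty(\Omega)$.*

(c) *Suppose in addition that $\mathcal A^*$ has no isolated point in the open side $\Gamma$, and that $\psi-u^*\ge\gamma\operatorname{dist}(\cdot,\mathcal A^*)^{3/2}$ on $\Gamma$ for some $\gamma>0$. Then the convergence is Q-quadratic in $L^\infty(\Omega)$.*

(d) *If $\partial\bar u/\partial n\in L^2(\Gamma)$, then $\|\nabla(u_k-u^*)\|_{L^2}^2\le\|\partial\bar u/\partial n\|_{L^1(\Gamma)}\,\varepsilon_k$ for $k\ge1$. In that case the convergence in $H^1(\Omega)$ is R-superlinear under the hypothesis of* (b) *and R-quadratic under those of* (c).

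*Proof.* Parts (a)–(c) follow from Proposition 2.1 and Theorems 2.1, 3.1 and 3.2. The growth condition carries over to the half-plane because the conformal map is Lipschitz on $\overline\Gamma$. For (d), identity (2.5) reads
$$\|\nabla(u_k-u^*)\|_{L^2}^2=\int_\Gamma\frac{\partial\bar u}{\partial n}(u_k-u^*).\qquad\square$$

**Remark 3.1.** The test can also be used in the regularized method of [IK], where it preserves the superlinear estimate with no hypothesis on the contact set. Let $u_c$ be the regularized solution in the rectangle, and put $y_c=u^0-u_c$ and $z=y_c-\varphi-\bar\lambda/c$. Perform the linear step of [IK] with
$$\mathcal A=\{\bar\lambda+c(\varphi-\max(y_k,My_k))>0\}.$$
Suppose that $0\le y_c-y_k\le\varepsilon$. Since $y_c$ is superharmonic, $My_k\le y_c$, and so $\{z<0\}\subset\mathcal A\subset\{z<\varepsilon\}$. The new error $e=y_c-y_{k+1}$ then satisfies $\partial e/\partial n+c\chi_{\mathcal A}e=c\chi_{\mathcal A}z^+$ on $\Gamma$. Neumann data in $L^2(\Gamma)$ give bounded solutions. Hence, for fixed $c$,
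$$0\le e\le Cc\,\varepsilon\,|\{0<z<\varepsilon\}|^{1/2}=o(\varepsilon).$$

## 4 Discretization and an example

We first bound the number of steps needed to reach the accuracy of a monotone discretization.

Partition $\Gamma$ and $\Gamma_N$ into finitely many measurable cells, each containing one node. Let $\Gamma_h$ be the set of nodes in $\Gamma$. Grid functions are identified with piecewise constant functions that vanish outside $\Sigma$. Let $\Lambda_h$ be a nonsingular M-matrix with nonnegative row sums. Such a matrix arises, for instance, when the interior unknowns of the five-point scheme in the rectangle are eliminated.

Given $\varphi_h$, let $y_h^*$ satisfy $\min(\Lambda_hy_h^*,y_h^*-\varphi_h)=0$ on $\Gamma_h$ and $\Lambda_hy_h^*=0$ at the other nodes. We assume that a number $0<\delta\le1/10$ is known such that

$$
\sup_\Sigma|y_h^*-y^*|\le\delta,\qquad\sup_\Gamma|\varphi_h-\varphi|\le\delta. \tag{4.1}
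$$

Start with $\mathcal A_0=\Gamma_h$. Let $y_k=\varphi_h$ on $\mathcal A_k$ and $\Lambda_hy_k=0$ at the other nodes, and put

$$
\mathcal A_{k+1}=\{x\in\mathcal A_k:My_k(x)\le\varphi_h(x)+4\delta\}.
$$

The operator $M$ is still defined by the kernel (2.3).

**Theorem 4.1.** *Assume (4.1) and the hypotheses of Theorem 3.2. There is a constant $C$, independent of the discretization and of $\delta$, such that*
$$\|y_k-y^*\|_\infty\le C\delta\quad\text{for all }k\ge C\log\log(1/\delta).$$

*Proof.* Put $w_h=y_h^*-\varphi_h$, so that $|w_h-w|\le2\delta$ on $\Gamma$. In this proof, $e_k=y_h^*-y_k$ and $\varepsilon_k=\max_{\mathcal A_k}w_h$, with $\max\emptyset=0$. The sequence $\varepsilon_k$ is nonincreasing.

We show by induction that $\mathcal A_k$ contains $Z=\{x\in\Gamma_h:w_h(x)\le2\delta\}$. If it does, then $\Lambda_he_k=0$ off $\mathcal A_k$ and $e_k=w_h$ on $\mathcal A_k$. The discrete maximum principle gives $0\le e_k\le\varepsilon_k$. Thus $y_k\le y^*+\delta$, and on $Z$,
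$$My_k\le y^*+\delta\le y_h^*+2\delta\le\varphi_h+4\delta.$$
So $Z\subset\mathcal A_{k+1}$.

Every cell that meets $\Gamma\setminus U$ has its node in $Z$. Hence $e_k\le2\delta$ outside $W$. For a node $x\in\mathcal A_{k+1}\cap U$ and a free ball $B$ containing $x$, we obtain

$$
w(x)=P_B(y^*-y_h^*)(x)+P_Be_k(x)+P_By_k(x)-\varphi(x)\le P_B(x,W)\varepsilon_k+8\delta .
$$

By Lemma 3.1 and (3.2), $\theta(x)\le\min(\theta_0,Cw(x)^\beta)$ with $\beta=1/(4\kappa)$. Also $w(x)\le\varepsilon_k+2\delta$, because $x\in\mathcal A_k$. At nodes of $\Gamma_h$ outside $U$ we have $w_h\le2\delta$. Therefore

$$
\varepsilon_{k+1}\le\min\big(\theta_0,C(\varepsilon_k+2\delta)^\beta\big)\,\varepsilon_k+10\delta .
$$

As long as $\varepsilon_{k+1}>20\delta/(1-\theta_0)$, this implies both
$$\varepsilon_{k+1}\le\tfrac12(1+\theta_0)\varepsilon_k\qquad\text{and}\qquad\varepsilon_{k+1}\le C_1\varepsilon_k^{1+\beta}.$$
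Since $\varepsilon_0\le\|w\|_\infty+1$, the first inequality gives $C_1^{1/\beta}\varepsilon_k\le\frac12$ after a bounded number of steps. The second then shows that the level $20\delta/(1-\theta_0)$ is reached within $O(\log\log(1/\delta))$ further steps. $\square$

Thus, under the hypotheses of Theorem 3.2, if (4.1) holds with $\delta$ proportional to a positive power of $h$, then $O(\log\log(1/h))$ linear solves suffice to reach that accuracy.

We close by showing that (R) cannot be omitted from Theorem 3.1.

**Proposition 4.1.** *Let $m=1$ and $\Gamma=(-1,3)$. There are an obstacle $\varphi\in X(\Gamma)\cap C(\mathbb R)$ and constants $\tau,\theta_0\in(0,1)$ such that the algorithm of Section 2, started with $\mathcal I_0=\emptyset$, satisfies $\tau^k\le\varepsilon_k\le C\theta_0^k$ for all $k$.*

*Proof.* Choose $b\in C^\infty(\mathbb R)$ with $b>0$ on $(1,2)$, $b=0$ elsewhere, and $\max b=1$. Outside $(1,2)$ we have $\Lambda b<0$. Put
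$$L=\|\Lambda b\|_\infty,\qquad \ell=\min_{[1/4,1/2]}(-\Lambda b)>0,$$
and fix $\tau>0$ with $4\tau\le\min(\frac12,\ell/L)$. Define

$$
J_j=4^{-j}(1,2),\qquad U=\bigcup_{j\ge0}J_j,\qquad w_k(x)=\sum_{j\ge k}\tau^jb(4^jx).
$$

Let $y^*\in X(\Sigma)$ solve $\Lambda y^*=2L\chi_{\Gamma\setminus U}$ in $\Sigma$, and put $\varphi=\chi_\Gamma y^*-w_0$. Then $\varphi\in X(\Gamma)\cap C(\mathbb R)$, and $y^*$ solves (2.1) with gap $w_0$. The set $W$ satisfies the density condition in Lemma 3.1(a). With Proposition 2.2, this gives the upper bound.

For the lower bound, it suffices to show that $J_j\subset\mathcal A_k$ for all $j\ge k$. This is true for $k=0$. Assume it for some $k$. Then $y_k\le v:=y^*-w_k$. On $\Gamma$, the bounded function
$$\mu=\Lambda v=2L\chi_{\Gamma\setminus U}-\sum_{j\ge k}(4\tau)^j(\Lambda b)(4^j\,\cdot)$$
satisfies

$$
\mu\ge2L\text{ on }\Gamma\setminus U,\qquad\mu\ge-L\text{ on }J_k,\qquad\mu\ge0\text{ on }J_i\text{ for }i\ne k .
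$$

For $i>k$, the last inequality holds because $\mu\ge(4\tau)^{i-1}\ell-(4\tau)^iL$ on $J_i$.

Let $x\in J_i$ with $i>k$, and let $B\subset\Gamma$ be an interval containing $x$. Then
$$v(x)-P_Bv(x)=\int_BG_B(x,\xi)\mu(\xi)\,d\xi,$$
where $G_B$ is the Green function of $\Lambda$. By the formula
$$G_{(-1,1)}(x,\xi)=\frac1\pi\operatorname{arcosh}\frac{1-x\xi}{|x-\xi|},$$
see [B], $G_B(x,\cdot)$ is positive and decreases to the right of $x$.

If $B$ does not meet $J_k$, the integral is nonnegative. Otherwise $B$ contains $T=4^{-k}[\frac12,1]\subset\Gamma\setminus U$, which lies between $x$ and $J_k$. The integral is then at least
$$G_B(x,4^{-k})\,(2L|T|-L|J_k|)=0.$$
In both cases $P_By_k(x)\le P_Bv(x)\le v(x)=\varphi(x)$. Hence $x\in\mathcal A_{k+1}$. $\square$
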